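# Limiting Dimension Overstates Mediation, Limiting Information Understates It

Claude

*Autonomous unpublished manuscript*

**Summary.** Latent mediation methods compress many candidate mediators into a few scores, and recent methods fit these scores jointly to the exposures and the outcomes. We ask in which direction this compression moves the natural indirect effect. For any smooth criterion that increases with the information about both, a score of limited dimension overstates the effect in the direction it reports, whereas a score of limited information understates it. The statement is deterministic and has a matrix form valid in all dimensions. For the LaMe maximum likelihood estimator, we bound the overstatement sharply by a gap between canonical correlations. We also show that the overstatement persists under a correctly specified model when the number of measurements is proportional to the sample size. An explicit ridge penalty on the same scores reverses the direction of the error and restores root-$N$ consistency.

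**Keywords:** canonical correlation; information bottleneck; latent mediators; natural indirect effect

## 1. Introduction

A study that measures hundreds of biomarkers needs a short account of how they transmit the effect of an exposure. The LaMe framework of Poux-Médard et al. (2026) provides one through $K$ latent mediators, fitted by a joint likelihood. In their simulations, a small $K$ leaves the total effect intact but distorts its division into direct and indirect parts.

However, the direction of this distortion has not, to our knowledge, been studied. Discarded pathways can have either sign, so an arbitrary score can err either way. We show that an optimized score errs in a predictable direction.

We make three contributions. First, we prove that limiting the dimension of a score and limiting its information produce errors of opposite directions, for a whole class of joint criteria (Proposition 1). Second, we give sharp bounds for LaMe (Propositions 2 and 3). Suppose that there is a single exposure, a single outcome or a single latent variable. Let $\Theta_K\neq0$ be the standardized LaMe indirect effect and $\Theta$ its uncompressed counterpart. Then, in every dataset with nonsingular sample covariance,

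$$1-\frac{r_{K+1}}{r_K}\;\le\;\frac{\langle\Theta_K,\Theta\rangle}{\|\Theta_K\|^2}\;\le\;1, \tag{1}$$

where the $r_k$ are the squared canonical correlations between the measurements and the exposure–outcome block. A determinantal version holds in all dimensions. Third, we determine exactly when LaMe with the correct $K$ is inconsistent in high dimensions, and we correct it without changing its scores (Proposition 4).

## 2. Background

Let $X$, $M$ and $Y$ be centered row vectors of $I$ exposures, $J$ manifest variables and $L$ outcomes. Put $Z=(X,Y)$ and $p=I+L$. We write $\mathrm{Id}$ for an identity matrix, $\preceq$ for the positive semidefinite order, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius product and norm.

### 2.1 Non-latent models

Let $\beta^{(xm)}$ be the coefficient in the regression of $M$ on $X$, and $\beta^{(my)}$ the coefficient of $M$ in the regression of $Y$ on $(X,M)$. Our benchmark is the *uncompressed* indirect effect $\beta^{(xm)}\beta^{(my)}$.

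### 2.2 Latent models

#### 2.2.1 Latent mediators

Building on Albert et al. (2016) and Derkach et al. (2019), LaMe posits

$$S=X\beta^{(xs)}+\varepsilon_s,\qquad M=S\beta^{(sm)}+\varepsilon_m,\qquad Y=X\beta^{(xy)}+S\beta^{(sy)}+\varepsilon_y. \tag{2}$$

The exposure and the three errors are independent Gaussian vectors with unrestricted covariances. Under sequential ignorability, the natural indirect effect is $\beta^{(xs)}\beta^{(sy)}$. LaMe identifies it by assuming *exact recoverability*, namely that $S$ is a linear function of $M$. Under that assumption, the population benchmark is the true natural indirect effect, whatever the true latent dimension.

#### 2.2.2 Stepwise approaches

Some scores are known to introduce no bias. In confounder adjustment, D'Amour and Franks (2021) describe the unbiased scalar linear scores by a hyperbola joining the propensity and prognostic scores. Bing et al. (2026) adjust for an outcome-side bottleneck of the mediators.

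For other scores, Cao (2026) computes the bias caused by losing a component of the covariates, and its sign depends on the lost coefficients. Yadav et al. (2026) bound the absolute error of projected mediators under a pervasive factor model, using at least as many scores as factors. For a single mediator, classical measurement error attenuates the indirect effect (VanderWeele et al., 2012).

#### 2.2.3 Joint modeling

LaMe and the method of Nath et al. (2023) choose scores using exposures and outcomes together. He (2026) derives in closed form the scalar composite with the largest indirect effect, for one exposure and one outcome. That criterion seeks a large effect by design. The criteria studied here seek only a good fit.

## 3. Methods

### 3.1 Assumptions

**Covariance.** We fix a positive definite covariance matrix of $(X,M,Y)$, from either a sample or a population. Regressions and mutual informations ($\mathrm{MI}$) refer to the Gaussian law with that covariance. No assumption on the distribution of the data is needed before Section 4.2.

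**Standardization.** We replace $Y$ by its residual on $X$ and whiten both blocks, so that $\mathrm{Var}(Z)=\mathrm{Id}$. An indirect effect $\mathrm{NIE}$ then becomes $\Sigma_x^{1/2}\,\mathrm{NIE}\,\Sigma_{y|x}^{-1/2}$. We also change the basis of $M$ so that

$$M=XA+e,\qquad \mathrm{Var}(e)=\mathrm{Id},\qquad B=\mathrm{Cov}(Y,e),\qquad BB^T\prec\mathrm{Id},$$

with $e$ independent of $X$. The uncompressed effect is $\Theta=AB^T$.

**Scores.** A score is $S=MW+\xi$, where $\xi$ is independent Gaussian noise, possibly zero. Put $P=\mathrm{Var}(\mathbb E[e\mid S,X])$. The indirect effect through $S$ is $\Theta_S=APB^T$, and

$$\begin{aligned}
i_x&:=\mathrm{MI}(S;X)=\tfrac12\log\det(\mathrm{Id}+APA^T),\\
i_y&:=\mathrm{MI}(S;Y\mid X)=-\tfrac12\log\det(\mathrm{Id}-BPB^T),\\
i_m&:=\mathrm{MI}(S;M\mid X)=-\tfrac12\log\det(\mathrm{Id}-P).
\end{aligned}$$

Noiseless $K$-dimensional scores correspond to orthogonal projections $P$ of rank $K$. Scores with finite $i_m$ correspond to $0\preceq P\prec\mathrm{Id}$.

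**Two bottlenecks.** A *joint criterion* is a continuously differentiable function $\Phi(i_x,i_y)$ with positive partial derivatives.

- A *hard bottleneck* is a local maximizer of $\Phi$ among projections of rank $K$.
- A *soft bottleneck* is a local maximizer of $\Phi-i_m$ over $0\preceq P\prec\mathrm{Id}$.

The objective of Nath et al. (2023), restricted to linear scores of unit variance, gives a hard bottleneck with $\Phi=-e^{-2i_x}-\Sigma_{y|x}e^{-2i_y}$. The Gaussian information bottleneck of Chechik et al. (2005) maximizes $\lambda\,\mathrm{MI}(S;Z)-\mathrm{MI}(S;M)$ with $\lambda>1$. It is soft, with $\Phi=(\lambda-1)i_x+\lambda i_y$.

### 3.2 LaMe as a hard bottleneck

With $S=MW$, model (2) says that $M$ is Gaussian and that $Z$ depends on $M$ through a Gaussian linear regression on $S$. Conversely, any such law satisfies (2), with regression residuals as errors. For $N$ observations, maximizing the log-likelihood over everything except $W$ reproduces the sample covariance of $(S,Z)$ and leaves $N(i_x+i_y)$ plus a constant. Unpenalized LaMe is therefore the globally optimal hard bottleneck for $\Phi=i_x+i_y$.

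This is a reduced-rank regression, whose solution is classical (Anderson, 1951; see also Bach and Jordan, 2005). Write the spectral decomposition

$$Q=\mathrm{Var}(\mathbb E[Z\mid M])=\sum_{k=1}^p r_kv_kv_k^T,\qquad 1>r_1\ge\dots\ge r_p\ge0 .$$

The solution consists of the first $K$ unit-variance canonical variates $S_k$ of $M$, for which $\mathrm{Cov}(Z,S_k)=\sqrt{r_k}\,v_k$. We denote its indirect effect by $\Theta_K$. When discussing LaMe, we assume $K<p$ and $r_K>r_{K+1}$, so that $\Theta_K$ is unique.

### 3.3 Direction of the error

When $\Theta_S\ne0$, define the *calibration ratio*

$$t_S=\frac{\langle\Theta_S,\Theta\rangle}{\|\Theta_S\|^2}.$$

The orthogonal projection of the uncompressed effect on the reported effect is $t_S\Theta_S$. Thus $0\le t_S<1$ means overstatement and $t_S>1$ means understatement. For effects of higher rank we use the *calibration matrix*

$$R_S=(\mathrm{Id}+\Theta_S^T\Theta_S)^{-1}(\mathrm{Id}+\Theta_S^T\Theta).$$

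**Proposition 1 (Direction of the error).** *Let $\Phi$ be any joint criterion.*

*(a) For a hard bottleneck, all eigenvalues of $R_S$ are real and at most $1$. If $\Theta_S$ has rank one, then $t_S\le1$.*

*(b) For a soft bottleneck, all eigenvalues of $R_S$ are real and at least $1$. If $\Theta_S$ has rank one, then $t_S\ge1$.*

*(c) For a globally optimal hard bottleneck with $\min(I,L,K)=1$ and $\Theta_S\neq0$, we have $0\le t_S\le1$.*

*Proof.* **Stationarity.** Let $\alpha_x,\alpha_y>0$ be the partial derivatives of $\Phi$ at the optimum, and put $E=\mathrm{Id}-BPB^T$. The gradient of $2\Phi$ with respect to $P$ is

$$T=\alpha_xA^T(\mathrm{Id}+APA^T)^{-1}A+\alpha_yB^TE^{-1}B .$$

In the hard case, the tangent directions are $PV(\mathrm{Id}-P)+(\mathrm{Id}-P)V^TP$ with $V$ arbitrary. Hence $PT(\mathrm{Id}-P)=0$.

In the soft case, $(\mathrm{Id}+sV)^TP(\mathrm{Id}+sV)$ is feasible for small $s$ of either sign. Hence $P\{T-(\mathrm{Id}-P)^{-1}\}=0$. Moreover, $P+svv^T$ is feasible for small $s>0$, so

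$$T\preceq(\mathrm{Id}-P)^{-1}. \tag{3}$$

In both cases $PT(\mathrm{Id}-P)=\eta P$, with $\eta=0$ for hard and $\eta=1$ for soft bottlenecks.

**Factorization.** Put $H=\mathrm{Id}+\Theta_S^T\Theta_S$ and $C=B(\mathrm{Id}-P)B^T$. By direct expansion,

$$(B+\Theta_S^TA)PA^T=\Theta_S^T(\mathrm{Id}+APA^T),\qquad (B+\Theta_S^TA)PB^T=H-E .$$

Multiply $PT(\mathrm{Id}-P)=\eta P$ by $B+\Theta_S^TA$ on the left and by $B^T$ on the right. This gives

$$\alpha_x\Theta_S^T(\Theta-\Theta_S)+\alpha_y(H-E)E^{-1}C=\eta(H-E).$$

Multiplying on the left by $H^{-1}$, we obtain

$$R_S-\mathrm{Id}=\alpha_x^{-1}\,(E^{-1}-H^{-1})\,(\eta E-\alpha_yC). \tag{4}$$

**Signs.** The factor $E^{-1}-H^{-1}$ is positive semidefinite, because $0\prec E\preceq\mathrm{Id}\preceq H$. In the hard case, the last factor is $-\alpha_yC\preceq0$.

In the soft case, (3) gives $\alpha_yB^TE^{-1}B\preceq(\mathrm{Id}-P)^{-1}$. The matrix $\alpha_y^{1/2}E^{-1/2}B(\mathrm{Id}-P)^{1/2}$ is then a contraction. So is its transpose, which means $\alpha_yC\preceq E$. The last factor is therefore positive semidefinite.

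A product of two positive semidefinite matrices has real nonnegative eigenvalues, which proves both spectral statements. If $\Theta_S$ has rank one, then

$$\mathrm{tr}(R_S-\mathrm{Id})=(t_S-1)\,\frac{\|\Theta_S\|^2}{1+\|\Theta_S\|^2},$$

which completes (a) and (b). Since $\Theta_S$ has rank at most $\min(I,L,K)$ in the hard case, (a) gives the upper bound in (c). The lower bound is proved in Appendix A. ∎

For a hard bottleneck with one outcome and $\Theta_S\neq0$, equation (4) shows that $t_S=1$ only if $C=0$. In that case $PB^T=B^T$, so $\Theta_S=\Theta$. The overstatement is thus strict whenever the score discards any information about the outcome. By contrast, the stepwise score $M\beta^{(my)}$ always reproduces $\Theta$.

### 3.4 Size of the error

Add independent noise to each LaMe score $S_k$, with variance

$$\sigma_k^2=\frac{r_{K+1}(1-r_k)}{r_k-r_{K+1}}, \tag{5}$$

and call the resulting indirect effect $\widetilde\Theta_K$ the *softened* effect. These are the noise levels of Chechik et al. (2005) at $\lambda=1/r_{K+1}$. No noise need be drawn: it suffices to add $\mathrm{diag}(\sigma_k^2)$ to the covariance of $S$ in the outcome regression, as in ridge regression.

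Write $D(\Theta,\Theta')=\det(\mathrm{Id}+\Theta^T\Theta')$. It equals $1+\langle\Theta,\Theta'\rangle$ when either argument has rank at most one.

**Proposition 2 (Bounds for LaMe).** *Let $\delta=1-r_{K+1}/r_K$. In all dimensions,*

$$D(\Theta_K,\delta\Theta_K)\le D(\Theta_K,\widetilde\Theta_K)\le D(\Theta_K,\Theta)\le D(\Theta_K,\Theta_K), \tag{6}$$

$$D(\widetilde\Theta_K,\widetilde\Theta_K)\le D(\widetilde\Theta_K,\Theta)\le D(\Theta,\Theta). \tag{7}$$

*In particular, (1) holds whenever $\Theta_K$ has rank one. In any rank, if $\Theta_K\ne0$, then $\Theta$ is neither zero nor a negative multiple of $\Theta_K$.*

*Proof.* **Spectral weights.** The standardized total effect is zero, so $\Theta_S$ is minus the coefficient of $X$ in the regression of $Y$ on $(X,S)$. Hence $\Theta_S=G_{xy}G_{yy}^{-1}$, where $G=\mathrm{Var}(Z\mid S)^{-1}$. For $w\in(0,\infty)^p$, put

$$G(w)=\sum_kw_kv_kv_k^T,\qquad \Theta(w)=G(w)_{xy}G(w)_{yy}^{-1}.$$

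Then $\Theta=\Theta(g)$, $\Theta_K=\Theta(f)$ and $\widetilde\Theta_K=\Theta(h)$, where

$$g_k=\frac1{1-r_k},\qquad f=(g_1,\dots,g_K,1,\dots,1),\qquad h=\Big(\frac{g_1}{g_{K+1}},\dots,\frac{g_K}{g_{K+1}},1,\dots,1\Big).$$

The formula for $h$ follows from $1-r_k/(1+\sigma_k^2)=(1-r_k)/(1-r_{K+1})$.

Let $U$ be the $p\times L$ matrix whose $k$th row is the outcome part of $v_k$, so that $G(w)_{yy}=U^T\mathrm{diag}(w)U$. Products and ratios of weights are taken entrywise. The outcome block of $G(u)G(w)=G(uw)$ gives

$$\mathrm{Id}+\Theta(u)^T\Theta(w)=G(u)_{yy}^{-1}\,G(uw)_{yy}\,G(w)_{yy}^{-1}. \tag{8}$$

Write $d(u,w)=D(\Theta(u),\Theta(w))$, which is positive and symmetric by (8).

**A Chebyshev inequality.** For positive weights $u,w,q$, put $\psi(s,t)=\log\det G(wu^sq^t)_{yy}$, $a=\log u$ and $b=\log q$. Let $\Pi=\Pi(s,t)$ be the orthogonal projection on the columns of $\mathrm{diag}(wu^sq^t)^{1/2}U$. Differentiating, and using $\Pi_{kk}=\sum_j\Pi_{jk}^2$,

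$$\partial_s\partial_t\psi=\sum_k\Pi_{kk}a_kb_k-\sum_{j,k}\Pi_{jk}^2a_jb_k=\sum_{j<k}\Pi_{jk}^2(a_j-a_k)(b_j-b_k).$$

By (8), integration over the unit square yields

$$\log\frac{d(u,wq)}{d(u,w)}=\int_0^1\!\!\int_0^1\sum_{j<k}\Pi_{jk}^2(a_j-a_k)(b_j-b_k)\,ds\,dt. \tag{9}$$

Thus $d(u,wq)\ge d(u,w)$ if $u$ and $q$ are similarly ordered, and the reverse holds if they are oppositely ordered. We claim no novelty for this step. Its first half is a form of Bourin's (2004) determinantal inequality for monotone pairs, and (9) expresses the negative correlation of determinantal measures (Lyons, 2003).

**Comparison with the uncompressed effect.** The ratio $g/f$ equals $1$ for $k\le K$ and is at least $1$ afterwards. It is ordered oppositely to $f$, so $d(f,g)\le d(f,f)$.

The sequences $f$, $g$, $h$ and $g/h=\min(g,g_{K+1})$ are all nonincreasing. Hence $d(u,h)\le d(u,g)$ for $u=f,h,g$. This proves (7) and the last two inequalities of (6).

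**The gap bound.** Take $w=1-\delta+\delta f$. For $k\le K$,

$$\frac{h_k}{w_k}=\frac{1-r_{K+1}}{1-r_{K+1}r_k/r_K},$$

and $h_k/w_k=1$ for $k\ge K$. This sequence is nonincreasing, so $d(f,h)\ge d(f,w)$.

Put $F=G(f)_{yy}\succeq\mathrm{Id}$. Since $G(w)=(1-\delta)\mathrm{Id}+\delta G(f)$, we have $\Theta(w)=\Theta_KV$ with

$$V=\delta F\{(1-\delta)\mathrm{Id}+\delta F\}^{-1}\succeq\delta\,\mathrm{Id}.$$

Therefore $d(f,w)=\det(\mathrm{Id}+\Theta_KV\Theta_K^T)\ge D(\Theta_K,\delta\Theta_K)$, which completes (6).

**No exact reversal.** If $\Theta_K\neq0$, then (6) excludes $\Theta=0$. Now let $u$ be $f$ or $g$. In (9), take $w=1$ and $q=e^{\epsilon r}$, for which $\Theta(q)=\epsilon Q_{xy}+O(\epsilon^2)$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives

$$\langle\Theta(u),Q_{xy}\rangle=\int_0^1\sum_{j<k}\Pi_{jk}(s,0)^2(a_j-a_k)(r_j-r_k)\,ds\ge0 .$$

If this vanishes, then $\Pi(0,0)=UU^T$ commutes with $\mathrm{diag}(u)$. In that case $G(u)$ is block diagonal and $\Theta(u)=0$. Hence both $\Theta_K$ and $\Theta$ have a positive inner product with $Q_{xy}$. ∎

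## 4. Results

### 4.1 Sharpness

The overstatement can be large at moderate correlations. Take $I=L=K=1$, with $Q_{xx}=Q_{yy}=0.30$ and $Q_{xy}=0.01$. Then $r_1=0.31$ and $r_2=0.29$. The uncompressed and softened effects both equal $1/70$. LaMe reports $31/169$, almost thirteen times as much.

The next result, proved in Appendix B, shows that the preceding statements are sharp in four respects.

**Proposition 3 (Sharpness).**

*(a) Fix the dimensions and the canonical correlations. There are covariance matrices with $\Theta=t\,\Theta_K\neq0$ and $t$ arbitrarily close to $\delta$.*

*(b) If any one noise variance in (5) is reduced, the resulting score strictly overstates the effect for some covariance matrix with the same canonical correlations.*

*(c) Let $L=1$, $I\ge K+1$ and $J\ge K+2$. The uncompressed effects compatible with a given LaMe effect $\Theta_K\ne0$ form exactly the set*

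$$\{\Theta:\ 0<\langle\Theta_K,\Theta\rangle<\|\Theta_K\|^2\}\cup\{\Theta_K\}.$$

*(d) For $I=L=K=2$ and $J=4$, one can have $\langle\Theta_K,\Theta\rangle<0$. The determinants in (6) therefore cannot be replaced by traces.*

Part (c) also limits what may be read from a fit. The guarantee concerns the exposure profile that LaMe singles out, and effects orthogonal to that profile are unconstrained.

### 4.2 Correctly specified models in high dimensions

Sample canonical correlations beyond the true dimension are not zero. The bottleneck therefore binds in the sample even when $K$ is correct.

**Proposition 4 (High-dimensional limit).** *Draw $N$ independent observations from (2) under exact recoverability. Let the law of $(X,S,Y)$ be fixed and nondegenerate, with $K_0=\dim S=\operatorname{rank}\mathrm{Cov}(Z,S)<p$. Let $J/N\to c\in(0,1)$, with $\mathrm{Var}(M)$ positive definite and otherwise arbitrary. Write $\Theta_*$ for the true standardized indirect effect.*

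*(a) The LaMe estimator $\Theta_{K_0}$ converges in probability. Its limit equals $\Theta_*$ if and only if*

$$K_0=\operatorname{rank}\beta^{(xs)}+\operatorname{rank}\beta^{(sy)} .$$

*(b) If $K_0=1$, the limit is*

$$\frac{\kappa(1-R^2)}{1-\kappa R^2}\,\Theta_*,\qquad \kappa=1+c\,\frac{1-r}{r},$$

*where $r$ and $R^2$ are the proportions of the variance of $S$ explained by $Z$ and by $X$, respectively.*

*(c) For every $K$ with $K_0\le K<p$, the softened estimator satisfies $\widetilde\Theta_K-\Theta_*=O_p(N^{-1/2})$.*

*Proof.* **Residual covariance.** Let $G_*=\mathrm{Var}(Z\mid S)^{-1}=\mathrm{Var}(Z\mid M)^{-1}$ in the population. The residual cross-product matrix of $Z$ on $M$ is Wishart with $N-J$ degrees of freedom and scale $G_*^{-1}$. The standardizing matrices are estimated at rate $N^{-1/2}$. The sample matrix $G(g)$ thus satisfies

$$(1-J/N)\,G(g)=G_*+O_p(N^{-1/2}). \tag{10}$$

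**LaMe.** Let $\Pi_*$ be the orthogonal projection on the column space $\mathcal V$ of $\mathrm{Cov}(Z,S)$. The eigenvalues of $G_*$ exceed $1$ on $\mathcal V$ and equal $1$ on $\mathcal V^\perp$. By (10) and continuity of separated spectral projections,

$$G(f)\to G_*\Big(\mathrm{Id}+\frac c{1-c}\Pi_*\Big)\quad\text{in probability}.$$

Let $\mathcal Y$ be the space of outcome coordinates. For any positive definite $G$, the subspace $G\mathcal Y$ is the graph of $G_{xy}G_{yy}^{-1}$. The limit of $\Theta_{K_0}$ is therefore $\Theta_*$ exactly when $\Pi_*\mathcal Y\subseteq\mathcal Y$.

This holds exactly when $\mathcal V$ is the direct sum of its projections on the exposure and outcome coordinates. Up to invertible factors, the two blocks of $\mathrm{Cov}(Z,S)$ are $\beta^{(xs)}$ and $(\beta^{(sy)})^T$. Counting dimensions proves (a).

For (b), give $S$ unit variance and put $q=\mathrm{Cov}(Z,S)$, so that $\|q\|^2=r$ and $\|q_x\|^2=R^2$. The limit of $G(f)$ is $(\mathrm{Id}-\kappa qq^T)^{-1}$, whose effect is $\kappa q_xq_y^T/(1-\kappa R^2)$. The true effect is the same expression at $\kappa=1$.

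**Softened estimator.** The matrix $G(h)$ is proportional to the matrix obtained from $G(g)$ by raising every eigenvalue below the $(K+1)$st to that level. This operation is positively homogeneous and Lipschitz in Frobenius norm. It fixes $G_*$ when $K\ge K_0$. Since $G_{xy}G_{yy}^{-1}$ is smooth and scale invariant, (10) gives (c). ∎

In particular, LaMe is inconsistent in this regime whenever $\beta^{(xs)}$ has full column rank and the indirect effect is nonzero. With $K_0=1$, $r=0.10$, $R^2=0.05$ and ten observations per manifest variable, its limit is $1.99$ times the true effect.

## 5. Conclusion

We have shown that the direction of the bottleneck error is determined by what is limited. Jointly fitted scores of limited dimension overstate the indirect effect they report, and scores of limited information understate it. For LaMe, the ordinary and softened effects come from the same canonical correlation analysis. They bracket the uncompressed effect in the sense of (6), so we suggest reporting both.

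Our results concern unpenalized LaMe and nonsingular covariance matrices. They do not cover $\ell_1$ penalties or $J\ge N$, and a causal reading of the benchmark still requires the assumptions of Section 2.2.1. We also leave open whether the inequality $D(\Theta_S,\Theta)\ge1$, proved here for LaMe in all dimensions, holds for every globally optimal hard bottleneck when $I,L,K\ge2$.

## Appendix A. Lower bound in Proposition 1(c)

At a global optimum, no rank-$K$ projection increases one of $i_x,i_y$ without decreasing the other. We deduce that $\langle\Theta_S,\Theta\rangle\ge0$.

**One latent variable.** Write $P=ss^T$. Then $i_x$ increases with $\|As\|$ and $i_y$ with $\|Bs\|$, and both norms are positive because $\Theta_S\neq0$. Put $a=A^TAs/\|As\|$ and $b=B^TBs/\|Bs\|$, so that

$$\langle\Theta_S,\Theta\rangle=\|As\|\,\|Bs\|\,a^Tb .$$

Suppose that $a^Tb<0$, and consider the unit vector $s'=s-2(b^Ts)b/\|b\|^2$. By the Cauchy–Schwarz inequality,

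$$\|Bs'\|\ge|b^Ts'|=\|Bs\|,\qquad \|As'\|\ge a^Ts'>a^Ts=\|As\| .$$

This contradicts optimality.

**One outcome or one exposure, with $K\ge2$.** If $L=1$, put $b=B^T$ and $\Gamma=A^TA$. Otherwise $I=1$, and we put $b=A^T$ and $\Gamma=B^TB$. In both cases $\langle\Theta_S,\Theta\rangle=b^TP\Gamma b$, which is nonnegative if $Pb=b$.

If $Pb\ne b$, work in the $(K+1)$-dimensional space spanned by $b$ and the range of $P$, and compress $\Gamma$ to it. The rank-$K$ projections of this space are $\mathrm{Id}-nn^T$ with $\|n\|=1$. One of the two informations is strictly decreasing in $(n^Tb)^2$. The other is strictly increasing in $n^T\Omega n$, where

$$\Omega=(\mathrm{Id}+\Gamma)^{-1}\ \text{ in the first case},\qquad \Omega=-(\mathrm{Id}-\Gamma)^{-1}\ \text{ in the second}.$$

Indeed, the compression of a positive definite $V$ to $n^\perp$ has determinant $\det(V)\,n^TV^{-1}n$.

Brickman (1961) proved that two real quadratic forms map the unit sphere of $\mathbb R^m$, $m\ge3$, onto a convex subset of the plane. By separation, the optimal $n$ therefore maximizes $\nu\,n^T\Omega n-\lambda(n^Tb)^2$ for some $\nu,\lambda\ge0$, not both zero. If $\nu=0$, then $n^Tb=0$, contrary to $Pb\neq b$. So we may take $\nu=1$, and

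$$(\Omega-\lambda bb^T)n=\mu n,$$

where $\mu$ is the largest eigenvalue of $\Omega-\lambda bb^T$.

If $\lambda=0$, then $n$ is an eigenvector of $\Gamma$, and $b^TP\Gamma b=b^TP\Gamma Pb\ge0$.

If $\lambda>0$, diagonalize $\Gamma$ with eigenvalues $0\le\gamma_1\le\gamma_2\le\cdots$. The corresponding eigenvalues of $\Omega$ satisfy $\omega_1\ge\omega_2\ge\cdots$, and interlacing gives $\mu\ge\omega_2$. For $j\ge2$,

$$\lambda(n^Tb)\,n_jb_j=(\omega_j-\mu)n_j^2\le0 .$$

Consequently,

$$(n^Tb)\,n^T\Gamma b=\sum_j\gamma_j(n^Tb)n_jb_j\le\gamma_1(n^Tb)^2\le b^T\Gamma b,$$

which is $b^TP\Gamma b\ge0$. ∎

## Appendix B. Proof of Proposition 3

Every $Q$ with $0\preceq Q\prec\mathrm{Id}$ and rank at most $J$ arises from a positive definite covariance matrix. It suffices to take $\mathrm{Var}(M)=\mathrm{Id}$ and $\mathrm{Cov}(Z,M)=V$ with $VV^T=Q$. We may therefore prescribe $Q$, or $G=(\mathrm{Id}-Q)^{-1}$, directly. Below, $x_1,x_2$ are orthonormal exposure directions, $y$ is a unit outcome direction, and $0<\phi<\pi/2$. Put

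$$v=\cos\phi\;x_1+\sin\phi\;y,\qquad v'=-\sin\phi\;x_1+\cos\phi\;y .$$

**Parts (a) and (b).** Fix $k\le K$. Take $v_k=v$ and $v_{K+1}=v'$, and let every other eigenvector be a pure exposure or pure outcome direction. Then

$$\Theta(w)=\frac{(\vartheta-1)\sin\phi\cos\phi}{\cos^2\phi+\vartheta\sin^2\phi}\;x_1y^T,\qquad \vartheta=\frac{w_k}{w_{K+1}} .$$

For $k=K$ and $\phi\to0$, the ratio of $\Theta(g)$ to $\Theta(f)$ tends to $(g_K/g_{K+1}-1)/(g_K-1)=\delta$. This proves (a).

The displayed coefficient is strictly increasing in $\vartheta$. Reducing $\sigma_k^2$ raises $\vartheta$ above $h_k=g_k/g_{K+1}$, which is its uncompressed value. This proves (b).

**Part (c).** Necessity follows from (1) and the equality case noted after Proposition 1.

For sufficiency, write $\Theta_K=\sigma x_1$ and $\Theta=t\sigma x_1+\tau x_2$, with $\sigma>0$ and $0<t<1$. For small $\phi$, put

$$a=\frac{1+\sigma\cot\phi}{1-\sigma\tan\phi},\qquad b=\frac{a}{1+t\sigma\cot\phi}.$$

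Let $Gv=av$, and let $G$ act on the span of $(v',x_2)$ by the block

$$\begin{pmatrix} b(1-t\sigma\tan\phi)& b\tau/\cos\phi\\ b\tau/\cos\phi& m\end{pmatrix}.$$

Give eigenvalue $a$ to $K-1$ further exposure directions, and eigenvalue $1$ to the remaining ones.

As $\phi\to0$, we have $a\to\infty$ and $b\to1/t>1$. For a large fixed $m$ and small $\phi$, both eigenvalues of the block therefore lie in $(1,a)$. Then $Q$ has rank $K+2$, and $G(f)$ is obtained from $G$ by replacing the block with the identity. Using $y=\sin\phi\,v+\cos\phi\,v'$, we find

$$Gy=b\,(y+t\sigma x_1+\tau x_2),\qquad G(f)\,y=\frac{y+\sigma x_1}{1-\sigma\tan\phi}.$$

These give the two required effects. Taking the block equal to the identity from the start gives $\Theta=\Theta_K$.

**Part (d).** Let $U_0$ have rows $(1,0)$, $(0,1)$, $(8,8)$ and $(3,6)$. Put $V_w=U_0^T\mathrm{diag}(w)U_0$, and choose the eigenvectors so that $U=U_0V_1^{-1/2}$. Take $g=(8m,2m,m,1)$, so that $f=(8m,2m,1,1)$. By (8), as $m\to\infty$,

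$$2+\langle\Theta_K,\Theta\rangle=\mathrm{tr}\big(V_f^{-1}V_{fg}V_g^{-1}V_1\big)\;\longrightarrow\;
\mathrm{tr}\left\{\begin{pmatrix}8&0\\0&2\end{pmatrix}\begin{pmatrix}72&64\\64&66\end{pmatrix}^{-1}\begin{pmatrix}74&82\\82&101\end{pmatrix}\right\}=\frac{71}{41}.$$

Thus $\langle\Theta_K,\Theta\rangle\to-11/41$, and the inner product is negative for large $m$. ∎
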